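# A BROOKS-TYPE THEOREM FOR DOBRUSHIN CONDITIONS

Claude

*Autonomous unpublished manuscript*

The standard general criteria for rapid mixing of Glauber dynamics require a norm of the dependency matrix to be below 1. We ask on which interaction graphs the constant 1 is best possible. Let $G$ be a connected $n$-vertex graph with maximum degree $\Delta$ and largest eigenvalue $\lambda(G)$. If $G$ is not complete and $\lambda(G)>2$, we show that random update heat bath dynamics mixes in $\Delta^{O(1)}n\log n$ steps for every permissive spin system on $G$ whose influences are all at most $(1+\Delta^{-C})/\lambda(G)$. The constant $C$ is absolute: nothing depends on the number of spins or on the interactions. The conclusion fails for complete graphs, for cycles and for all large connected graphs with $\lambda(G)\le 2$. We give a version for an arbitrary matrix norm, on graphs with minimum degree at least 3 and no complete component, when the matrix entries on edges are bounded below. We also prove uniqueness of the Gibbs measure for influences up to $(1+\Delta^{-C})/\Delta$ on $K_{\Delta+1}$-free graphs of maximum degree $\Delta\ge3$.

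**1. Introduction.** In a *spin system* on a graph $G$, each vertex, or *site*, carries one of finitely many *spins*. Weights attached to the cliques of $G$ determine a probability distribution $\pi$ on the assignments of spins to sites, which are called *configurations*. A *heat bath* update resamples one spin from its conditional distribution given the others. We consider *permissive* systems, those in which this update is defined in every configuration. They include all strictly positive Markov random fields on $G$, the hard core model, and proper colorings with more colors than the maximum degree. *Random update Glauber dynamics* updates a uniformly chosen site at each step, and we write $\tau_{\rm r}(\varepsilon)$ for its mixing time.

The *influence* of site $i$ on site $j$ is the largest change, in total variation, that altering the spin at $i$ can cause in the update at $j$. A matrix $R$ of upper bounds on the influences is a *dependency matrix*. Dobrushin [9] proved uniqueness of the Gibbs measure when $\|R\|_1<1$. The condition $\|R\|_\infty<1$ goes back to Dobrushin and Shlosman [10], and either condition gives rapid mixing by the path coupling method of Bubley and Dyer [6]. Hayes [13] showed that $\|R\|_2<1$ suffices, and Dyer, Goldberg and Jerrum [11] that any matrix norm will do. In particular, if all influences are at most $\rho$, there is rapid mixing when $\rho\lambda(G)$ is bounded below 1, where $\lambda(G)$ is the largest eigenvalue of the adjacency matrix. The applications in [11, 13] proceed by estimating $\lambda(G)$.

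Later work has strengthened these criteria while keeping the threshold 1. Blanca et al. [1] and Liu [15] derived spectral independence from them, and Leake and Oveis Gharan [14] replaced the influences by smaller spectral quantities. At the threshold itself, polynomial bounds are available under further hypotheses; see Bordewich and Dyer [4] and [11], Remark 2. Simon [17] showed that Dobrushin's theorem gives nearly optimal estimates when interactions of arbitrary range are allowed. For particular models one can go well beyond the threshold [3, 16, 19], using special features of the model.

Here we fix the graph, allow all permissive systems on it, and ask whether the threshold is correct. Apart from a short list of graphs, it is not. Precise definitions are in Section 2.

THEOREM 1. *There is an absolute constant $C$ with the following property. Let $G$ be a connected graph with $n$ vertices and maximum degree $\Delta$. Suppose that $G$ is not complete and $\lambda(G)>2$. Then every permissive spin system on $G$ whose influences are at most $(1+\Delta^{-C})/\lambda(G)$ satisfies*
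$$\tau_{\rm r}(\varepsilon)\le \Delta^{C}\,n\ln(n/\varepsilon).$$

Both the margin $\Delta^{-C}$ and the time bound are uniform in the system. There may be any number of spins, many-body interactions, hard constraints and arbitrarily small conditional probabilities. Section 2.3 shows that the exceptions are genuine, up to finitely many trees. With influences *below* $1/\lambda(G)$, the mixing time is unbounded on each complete graph and each cycle, and can be $\Omega(n^3)$ on every large connected graph with $\lambda(G)\le2$.

The next result is the corresponding statement for a general matrix norm. As in [11], $J_n$ denotes the norm of the $n\times n$ all-ones matrix.

THEOREM 2. *For each $0<\gamma<1$ there are $\eta,K>0$ with the following property. Let $G$ have minimum degree at least 3 and no complete component. Suppose that a permissive spin system on $G$ has a dependency matrix $R=(\varrho_{ij})$ with $\varrho_{ij}\ge\gamma$ for all adjacent $i,j$, and that $\|R\|\le1+\eta$ in some matrix norm. Then $\tau_{\rm r}(\varepsilon)\le Kn\ln(J_n/\varepsilon)$.*

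These theorems do not follow from the dependency matrix alone, since they are false for general local update rules (Example 4). The proofs use the fact that the updates at two adjacent sites are the conditionals of one joint distribution. Section 3.1 shows that this forces a strict improvement in the comparison estimate of Dobrushin [9] and Föllmer [12], at any site of degree at least 3 with two nonadjacent neighbors. Section 3.2 transfers the improvement to the random update matrix of [11].

1.1. *Applications.* In terms of the maximum degree, the result resembles Brooks' theorem [5] on the chromatic number: for $\Delta\ge3$, only the complete graph prevents an improvement of the obvious bound.

THEOREM 3. *There is an absolute constant $C$ with the following property. Let $\Delta\ge3$, and let $G$ have maximum degree at most $\Delta$ and contain no $K_{\Delta+1}$. Consider a permissive spin system on $G$ whose influences are at most $(1+\Delta^{-C})/\Delta$.*

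(i) *If $G$ has $n$ vertices, then $\tau_{\rm r}(\varepsilon)\le\Delta^Cn\ln(n/\varepsilon)$.*

(ii) *If $G$ is countably infinite, then the Gibbs measure is unique.*

Thus, for each $d\ge2$, Dobrushin's bound $1/(2d)$ on the individual influences can be raised for all permissive nearest-neighbor systems on $\mathbb Z^d$ at once.

The margin in Theorems 1 and 3(i) cannot be as large as $1/(\Delta-1)$ (Example 1), so the best margin is $\Delta^{-\Theta(1)}$. We do not determine the exponent. Ours is large, and for the standard models the results cited above are much stronger. For two spins with positive pair interactions and even $\Delta$, Section 4.3 finds the exact uniqueness threshold for the influences, and there the margin is asymptotic to $1/\Delta$.

**2. Preliminaries.** Except in the uniqueness results, $G$ has vertex set $V=[n]$. Inequalities between matrices or vectors are entrywise. We write $\lambda(R)$ for the spectral radius of $R$, $A_G$ for the adjacency matrix of $G$, $\mathbf 1$ for the all-ones column vector and $E_{vi}$ for the matrix whose only nonzero entry is a 1 in position $(v,i)$. Matrix norms are submultiplicative, so $\lambda(R)\le\|R\|$ and $J_n\ge n$ ([11], Lemmas 10 and 14).

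2.1. *Heat bath dynamics.* Let $\Sigma$ be a finite set of spins. Each clique $K$ of $G$ has a weight $\psi_K(x)\ge0$ that depends only on the spins of $x\in\Sigma^V$ in $K$, and $\pi(x)\propto\prod_K\psi_K(x)$. Write $x\to^js$ for $x$ with its spin at $j$ replaced by $s$. The update $P^{[j]}$ gives site $j$ the spin $s$ with probability
$$\mu_j(x,s)\propto\prod_{K\ni j}\psi_K(x\to^js).$$
The system is *permissive* if the normalizing sum is positive for all $x$ and $j$. We assume this throughout. Note that $\mu_j(x,\cdot)$ depends only on the spins at the neighbors of $j$.

Random update dynamics has transition matrix $P^\dagger=\frac1n\sum_jP^{[j]}$. For $0<\varepsilon\le\frac12$, $\tau_{\rm r}(\varepsilon)$ is the first time at which it is within total variation distance $\varepsilon$ of $\pi$ from every start in $\Sigma^V$.

The influence of $i$ on $j$ is the maximum of $d_{\rm TV}(\mu_j(x,\cdot),\mu_j(y,\cdot))$ over $x,y$ that differ only at $i$. It vanishes unless $i$ and $j$ are adjacent. In a dependency matrix $R$, the entry $\varrho_{ij}$ is at least this influence. Let $R_j$ be the identity matrix with its $j$th column replaced by that of $R$. Multiplying a row vector $p$ by $R_j$ replaces $p_j$ with $\sum_lp_l\varrho_{lj}$. Put
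$$R^\dagger=\frac1n\sum_jR_j=\Big(1-\frac1n\Big)I+\frac1nR.$$
For a word $\sigma=(j_1,\dots,j_L)$ of sites, let $P_\sigma=P^{[j_1]}\cdots P^{[j_L]}$ and $R_\sigma=R_{j_1}\cdots R_{j_L}$.

For $f:\Sigma^V\to\mathbb R$, let $\delta(f)$ be the column vector whose entry $\delta_v(f)$ is the maximum of $|f(x)-f(y)|$ over $x,y$ that differ only at $v$. We say that a matrix $M\ge0$ *controls* a transition matrix $Q$ if $\delta(Qf)\le M\delta(f)$ for all $f$. This relation is preserved by products, by convex combinations and by increasing $M$.

Control is a separate condition on each row of $M$. The condition for row $v$ holds if, whenever $x,y$ differ only at $v$, there is a coupling $(X,Y)$ of $Q(x,\cdot)$ and $Q(y,\cdot)$ with $\Pr(X_l\ne Y_l)\le M_{vl}$ for all $l$.

LEMMA 4 ([11], Lemma 28 and the proof of Lemma 29). *The matrix $R_j$ controls $P^{[j]}$. If $M$ controls $Q$ and $\pi Q=\pi$, then $d_{\rm TV}(Q^t(x,\cdot),\pi)\le\mathbf 1^{\rm T}M^t\mathbf 1$ for all $x$ and $t$.*

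2.2. *Forks.* A *fork* $(i;j,u,v)$ consists of a site $i$, its *center*, and three distinct neighbors $j,u,v$ of $i$ such that $v$ is not adjacent to $j$. The site $u$ may be adjacent to either of them. Let $S$ be the set of centers of forks. Thus $S$ consists of the sites of degree at least 3 whose neighborhood is not a clique.

LEMMA 5. *There is an absolute constant $0<c_0\le1$ such that, if $G$ is connected and not complete, then:*

(i) *every site of degree at least 3 is in $S$ or has a neighbor in $S$;*

(ii) *if $\lambda(G)>2$, then $\lambda(G)\ge2+c_0$ and $\lambda(G-S)\le\lambda(G)-c_0$.*

PROOF. Let $l\notin S$ have degree at least 3. Together with its neighbors it forms a clique $K$ of size at least 4. A site of $K$ with a neighbor outside $K$ lies in $S$, because that neighbor is not adjacent to $l$. Such a site exists, which proves (i).

It also follows that the component of $l$ in $G-S$ is a proper subclique of $K$. Its largest eigenvalue is at most $|K|-2\le\lambda(G)-1$. The components of $G-S$ not of this kind have maximum degree at most 2, and so have largest eigenvalue at most 2.

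Finally, Cvetković, Doob and Gutman [8] proved that only finitely many graphs are minimal, under taking induced subgraphs, subject to $\lambda>2$. Hence $\lambda(G)>2$ implies $\lambda(G)\ge2+c_0$ for an absolute constant $c_0\in(0,1]$, and (ii) follows. $\square$

2.3. *The necessity of the hypotheses.* The examples below are classical models.

EXAMPLE 1. On $K_n$, $n\ge2$, take spins $\{0,1\}$ and the Pólya urn distribution $\pi(x)\propto\Gamma(|x|+\zeta)\Gamma(n-|x|+\zeta)$, where $|x|$ is the number of 1's and $\zeta>0$. A site with $r$ neighbors of spin 1 receives spin 1 with probability $(r+\zeta)/(n-1+2\zeta)$. So the influences are less than $1/(n-1)=1/\lambda(K_n)$. The all-zero configuration has stationary probability at most $\frac12$, and the chain leaves it with probability at most $\zeta$ per step. Hence $\tau_{\rm r}(\frac14)\to\infty$ as $\zeta\to0$.

Now attach a pendant vertex, with no interaction, to $K_\Delta$, where $\Delta\ge3$. This shows that Theorems 1 and 3(i) are false with margin $1/(\Delta-1)$.

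EXAMPLE 2. On a cycle, the Ising model $\pi(x)\propto\exp(J\sum_lx_lx_{l+1})$ with spins $\pm1$ has influences $\frac12\tanh2J<\frac12=1/\lambda(G)$. The chain leaves the all-plus configuration with probability at most $\exp(-4J)$ per step, so the mixing time is again unbounded.

EXAMPLE 3. By Smith's classification [18], a connected graph with $\lambda(G)\le2$ has $\Delta\le4$ and contains a path on $r\ge n-2$ vertices. Give the spins $y_1,\dots,y_r\in\{\pm1\}$ along this path the weight $\exp(J\sum_{l=0}^ry_ly_{l+1})$, with constants $y_0=1$ and $y_{r+1}=-1$. The remaining sites do not interact.

The influences are at most $\rho=\frac12\tanh2J<1/\lambda(G)$, and an updated spin $y_l$ has mean $\rho(y_{l-1}+y_{l+1})$. Let $\vartheta$ be the least positive root of $\sin((r+1)\vartheta)=0$. Then $\sum_ly_l\sin(l\vartheta)$ is an eigenfunction of $P^\dagger$ with eigenvalue $1-(1-2\rho\cos\vartheta)/n$. For large $J$ this is $1-O(n^{-3})$, so $\tau_{\rm r}(\frac14)=\Omega(n^3)$.

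EXAMPLE 4. In the noisy voter model (see [7]) on any $\Delta$-regular graph, an updated site copies a random neighbor with probability $1-\zeta$, and otherwise takes a fair random bit. This rule has dependency matrix $(1-\zeta)A_G/\Delta$, and its mixing time is unbounded as $\zeta\to0$. So the theorems do not extend to arbitrary local update rules.

**3. Mixing conditions beyond norm 1.** We first treat two sites in equilibrium, then a fixed sequence of updates, and then random updates.

3.1. *A strict comparison inequality.* Fix a fork $(i;j,u,v)$ and a dependency matrix with entries at most 1. Abbreviate
$$a=\varrho_{ij},\quad b=\varrho_{ji},\quad c=\varrho_{vi},\quad d=\varrho_{ui},\quad e=\varrho_{uj},$$
and suppose $ab<1$. Define
$$\alpha=\frac c{1-ab},\qquad\beta=a\alpha,\qquad\alpha'=\frac{d+be}{1-ab},\qquad\beta'=e+a\alpha'.$$
These satisfy
$$\alpha=c+b\beta,\qquad\alpha'=d+b\beta',\qquad(1-ab)(\beta+\beta')=e+ac+ad.\tag{1}$$

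For $x\in\Sigma^V$, let $\nu^x$ be the joint law of the spins $s$ at $i$ and $z$ at $j$ when all other spins are those of $x$. It is proportional to the product of the $\psi_K$ over cliques meeting $\{i,j\}$. This is well defined, since updating $i$ and then $j$ makes the product positive. Writing $\nu^x(s)$ and $\nu^x(z)$ for the two marginals, we have
$$\nu^x(s,z)=\nu^x(s)\,\mu_j(x\to^is,z)=\nu^x(z)\,\mu_i(x\to^jz,s).\tag{2}$$
Given $x$ and $y$, let $t_i$ and $t_j$ be the total variation distances between the marginals of $\nu^x$ and $\nu^y$ at $i$ and at $j$, respectively. The next lemma is the two-site case of the comparison estimate of [9, 12].

LEMMA 6. *If $x,y$ differ only at $v$, then $t_i\le\alpha$ and $t_j\le\beta$. If they differ only at $u$, then $t_i\le\alpha'$ and $t_j\le\beta'$.*

PROOF. By (2), $t_i\le c+bt_j$ and $t_j\le at_i$ in the first case. In the second, $t_i\le d+bt_j$ and $t_j\le e+at_i$. Solving these inequalities gives the result. $\square$

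When both $u$ and $v$ change, the two bounds can never be attained together.

LEMMA 7. *If $x,y$ agree outside $\{u,v\}$, then $t_i\le\alpha+\alpha'-abcd/5$.*

PROOF. By Lemma 6, we may assume $b>0$ and write $t_i=\alpha+\alpha'-b\xi$ with $\xi\ge0$. By (2) we have $t_i\le c+d+bt_j$, so (1) gives
$$t_j\ge\beta+\beta'-\xi.\tag{3}$$

For $k,l\in\{0,1\}$, let $x^{kl}$ be obtained from $x$ by using the spin $y_v$ at $v$ if $k=1$, and the spin $y_u$ at $u$ if $l=1$. Put $\nu_{kl}=\nu^{x^{kl}}$. Choose $A,B\subseteq\Sigma$ so that $p_{kl}=\nu_{kl}(s\in A)$ and $r_{kl}=\nu_{kl}(z\in B)$ satisfy $p_{11}-p_{00}=t_i$ and $r_{11}-r_{00}=t_j$. Subtracting the bounds of Lemma 6, and using $b\le1$, we obtain for $l=0,1$
$$p_{1l}-p_{0l}\ge\alpha-\xi,\qquad r_{1l}-r_{0l}\ge\beta-\xi,\qquad p_{01}-p_{00}\ge\alpha'-\xi.\tag{4}$$

Let $D_l=\nu_{1l}-\nu_{0l}$. The positive and negative parts of its marginal $D_l(z)$ each have mass at most $\beta$, by Lemma 6. Hence (4) gives
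$$\begin{gathered}\sum_{z\in B}D_l(z)^+\ge\beta-\xi,\qquad\sum_{z\notin B}D_l(z)^-\ge\beta-\xi,\\ \sum_{z\in B}D_l(z)^-\le\xi,\qquad\sum_{z\notin B}D_l(z)^+\le\xi.\end{gathered}\tag{5}$$

Define
$$\phi_{kl}(z)=\mu_i(x^{kl}\to^jz,A),\qquad\chi_l(s)=\mu_j(x^{kl}\to^is,B).$$
The second function does not depend on $k$, because $v$ is not adjacent to $j$. Put $\phi_*=\min\phi_{00}$ and $h=d-\phi_{01}+\phi_{00}\ge0$. The influence bounds give
$$\phi_{01}\ge\phi_*+d-h,\qquad\phi_{10}\le\phi_*+b+c,\qquad\max\chi_1-\min\chi_0\le a+e.\tag{6}$$
Since $\phi_{00}$ has oscillation at most $b$,
$$\begin{aligned}p_{01}-p_{00}&=\sum_z\nu_{01}(z)(d-h(z))+\sum_z(\nu_{01}(z)-\nu_{00}(z))\phi_{00}(z)\\&\le d+b\beta'-\sum_z\nu_{01}(z)h(z).\end{aligned}$$
By (1) and (4), the last sum is at most $\xi$. As $D_1(z)^-\le\nu_{01}(z)$, we conclude that
$$\sum_zD_1(z)^-h(z)\le\xi.\tag{7}$$

We now split $p_{11}-p_{01}=D_1(A\times B)+D_1(A\times\bar B)$, and apply a different factorization from (2) to each term. The first factorization gives
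$$D_1(A\times B)=\sum_{s\in A}D_1(s)\chi_1(s)\le\alpha\max\chi_1.$$
The second, with (5), (6) and (7), gives
$$\begin{aligned}D_1(A\times\bar B)&=\sum_{z\notin B}\nu_{11}(z)(\phi_{11}(z)-\phi_{01}(z))+\sum_{z\notin B}D_1(z)\phi_{01}(z)\\&\le c(1-r_{11})+\xi-(\beta-\xi)(\phi_*+d)+\xi.\end{aligned}$$
Using (4) and $\phi_*+d\le2$, we get
$$\alpha\le\alpha\max\chi_1+c(1-r_{11})-\beta(\phi_*+d)+5\xi.\tag{8}$$

Similarly, split $p_{10}-p_{00}=-D_0(\bar A\times\bar B)-D_0(\bar A\times B)$. Here
$$-D_0(\bar A\times\bar B)=-\sum_{s\notin A}D_0(s)(1-\chi_0(s))\le\alpha(1-\min\chi_0),$$
and, by (5),
$$\begin{aligned}-D_0(\bar A\times B)&=\sum_{z\in B}\nu_{00}(z)(\phi_{10}(z)-\phi_{00}(z))-\sum_{z\in B}D_0(z)(1-\phi_{10}(z))\\&\le cr_{00}+\xi-(\beta-\xi)(1-\max\phi_{10}).\end{aligned}$$
Using (4) and (6), we get
$$\alpha\le\alpha(1-\min\chi_0)+cr_{00}-\beta(1-\phi_*-b-c)+3\xi.\tag{9}$$

When (8) and (9) are added, $\phi_*$ cancels. By (3) and (1),
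$$c(1-r_{11}+r_{00})\le\alpha(1-ab-e-ac-ad)+\xi.$$
Together with (6) and $\beta=a\alpha$, this yields
$$\begin{aligned}2\alpha&\le\alpha(1+a+e)+\alpha(1-ab-e-ac-ad)-a\alpha(1+d-b-c)+9\xi\\&=2\alpha-2ad\alpha+9\xi.\end{aligned}$$
Thus $\xi\ge2ad\alpha/9\ge acd/5$. $\square$

REMARK 1. The following picture lies behind the calculation. Suppose $s,z\in\{0,1\}$, with $\mathbb E[z\mid s]$ of slope $a$ and $\mathbb E[s\mid z]$ of slope $b$. Computing the covariance in two ways gives $ap(1-p)=br(1-r)$ for the means $p$ and $r$. If the changes at $v$ and $u$ translated $(p,r)$ by $(\alpha,\beta)$ and $(\alpha',\beta')$, this relation would hold at the four corners of a parallelogram. But the mixed second difference of $ap(1-p)-br(1-r)$ there is $-2ad\alpha$.

3.2. *Improved update matrices.* Throughout this subsection, $G$ has maximum degree at most $\Delta$, where $\Delta\ge3$. We assume that, for some $\gamma>0$ and $\omega<1$,
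$$\gamma\le\varrho_{ij}\le1\ \text{ and }\ \varrho_{ij}\varrho_{ji}\le\omega\ \text{ for adjacent }i,j,\qquad\varrho_{ij}=0\ \text{ otherwise.}\tag{10}$$
Let $g=\gamma^6/10$, choose a positive integer $k$ with $7\omega^{k-1}/(1-\omega)\le g$, and put $L=2k+2$. The *word of the fork* $(i;j,u,v)$ is
$$\sigma=(i,u,\,i,j,\,i,j,\,\dots,\,i,j),$$
of length $L$.

LEMMA 8. *The matrix $R_\sigma-gE_{vi}$ controls $P_\sigma$.*

PROOF. By Lemma 4, only row $v$ needs attention. In $R_\sigma$, this row has entry 1 at $v$, entry $r=\varrho_{vu}+c\varrho_{iu}\in[\gamma^2,2]$ at $u$, entry $p_k$ at $i$ and entry $re+ap_k$ at $j$, where
$$p_1=c+rd,\qquad p_{l+1}=c+rd+b(re+ap_l).$$
The recurrence has fixed point $\alpha+r\alpha'\le5/(1-\omega)$, so
$$p_k\ge\alpha+r\alpha'-5\omega^{k-1}/(1-\omega).\tag{11}$$

Start two copies from configurations that differ only at $v$, and couple the first two updates maximally. The spins at $u$ then disagree with probability at most $r$. Condition on the resulting configurations $x$ and $y$.

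Updating $j$ and then $i$ contracts the total variation distance between laws of the spin at $i$ by the factor $ab\le\omega$. So, after its last update, the spin at $i$ in the first copy has a law within $\omega^{k-1}$ of the marginal of $\nu^x$. The same holds for the second copy and $\nu^y$. Couple these two spins maximally, and then couple the final update of $j$ maximally. This is a valid coupling, because that update ignores the previous spin at $j$.

The laws $\nu^x,\nu^y$ do not depend on $x_i,y_i$, so Lemmas 6 and 7 apply. Since $\alpha'\ge abcd/5\ge\gamma^4/5$, the final spins at $i$ disagree with probability at most
$$\alpha+r(\alpha'-abcd/5)+2\omega^{k-1}\le p_k-\frac{\gamma^6}5+\frac{7\omega^{k-1}}{1-\omega}\le p_k-g,$$
by (11). In particular, $p_k-g\ge0$. The final spins at $j$ disagree with probability at most $re+ap_k$, and the copies agree outside the fork. $\square$

For each $i\in S$, fix a fork with center $i$, and let $v(i)$ be its site $v$. Define
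$$F=\sum_{i\in S}E_{v(i)\,i},\qquad m=L+\Big\lfloor\frac n{6\Delta}\Big\rfloor,\qquad\theta=\frac g{2\Delta}(6\Delta L)^{-L}.$$

LEMMA 9. *The matrix $M=(R^\dagger)^m-\theta F$ controls $(P^\dagger)^m$. In particular, $M\ge0$.*

PROOF. Let $W$ be a uniformly random word of length $m$, so that $\mathbb EP_W=(P^\dagger)^m$ and $\mathbb ER_W=(R^\dagger)^m$. Take $i\in S$, with fork $(i;j,u,v)$ and word $\sigma$. Let $N$ be the set of sites equal or adjacent to one of $i,j,u$. Then $v\in N$ and $|N|\le3\Delta$. Let $\mathcal E_i$ be the event that the letters of $W$ lying in $N$, read in order, are exactly $\sigma$. Since $(m-L)|N|/n\le\frac12$,
$$\Pr(\mathcal E_i)=\binom mLn^{-L}\Big(1-\frac{|N|}n\Big)^{m-L}\ge\frac12\Big(\frac m{Ln}\Big)^L\ge\frac12(6\Delta L)^{-L}.$$

Suppose $\mathcal E_i$ occurs, and let $W'$ be the word formed by the remaining letters. Updates at distinct nonadjacent sites commute, and by (10) so do the corresponding matrices $R_l$. Hence $P_W=P_{W'}P_\sigma$ and $R_W=R_{W'}R_\sigma$. Since $v$ does not occur in $W'$, we have $(R_{W'})_{vv}\ge1$. By Lemma 8, $P_W$ is therefore controlled by
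$$R_{W'}(R_\sigma-gE_{vi})\le R_W-gE_{vi}.$$

For each $v$, at most $\Delta$ sites $i$ have $v(i)=v$. Taking a convex combination in each row separately, we find that, for every $W$, $P_W$ is controlled by
$$R_W-\frac g\Delta\sum_{i\in S}\mathbb 1_{\mathcal E_i}E_{v(i)\,i}.$$
Now take expectations. $\square$

3.3. *Arbitrary matrix norms.* We pass from the norm to a weight vector by the perturbation used in [11], Lemma 15.

PROOF OF THEOREM 2. Let $\mu=1+2\eta$, where $\eta$ is small enough that $\mu^2\le1+\gamma^2$. The positive matrix $R+\eta\mathbf 1\mathbf 1^{\rm T}/J_n$ has spectral radius at most $\mu$. Its left Perron vector $w$, scaled to have largest entry 1, satisfies
$$wR\le\mu w,\qquad\min_lw_l\ge\eta/(2J_n).$$
Reduce the entries of $R$ to at most 1 on edges and to 0 elsewhere. It remains a dependency matrix with $wR\le\mu w$, so $\lambda(R)\le\mu$. Also, $w_l\ge\gamma w_i/2$ whenever $i$ and $l$ are adjacent.

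Keeping only row $i$ and column $i$ of $R$ gives a matrix with spectral radius $(\sum_l\varrho_{il}\varrho_{li})^{1/2}$. Hence $\sum_l\varrho_{il}\varrho_{li}\le1+\gamma^2$. It follows that all degrees are at most $\Delta=\lceil3/\gamma^2\rceil$. Since all degrees are at least 3, it also follows that (10) holds with $\omega=1-\gamma^2$. So Lemma 9 applies, with $L$ and $\theta$ depending only on $\gamma$.

Let $T=(R^\dagger)^m$. As $n\ge4$, we have $1/(6\Delta)\le m/n\le L$, and so $wT\le\exp(2\eta L)w$. By Lemma 5(i), each site $l$ is equal or adjacent to some $i\in S$. For this $i$,
$$(wF)_i=w_{v(i)}\ge\frac{\gamma^2}4w_l,\qquad T_{il}\ge\Big(1-\frac1n\Big)^m\min\Big\{1,\frac{m\gamma}n\Big\}\ge\frac{\gamma\,4^{-L}}{6\Delta}.$$
Thus $\theta\,wFT\ge\theta'w$, where $\theta'>0$ depends only on $\gamma$. Since $0\le M\le T$,
$$wM^2\le wMT=wT^2-\theta\,wFT\le(\exp(4\eta L)-\theta')w\le(1-\theta'/2)w,$$
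provided $\eta$ is small enough in terms of $\gamma$. Therefore
$$\mathbf 1^{\rm T}M^{2t}\mathbf 1\le\frac{2nJ_n}\eta(1-\theta'/2)^t.$$
By Lemma 4, this bounds the distance from $\pi$ after $2mt\le2Lnt$ steps. As $n\le J_n$, the theorem follows. $\square$

**4. Graphs of bounded degree.** We now suppose that all influences are at most $\rho$, and take $R=\rho A_G$. When $1/\Delta\le\rho\le\frac12$, Section 3.2 applies with $\gamma=\rho$, $\omega=\rho^2$ and $k=8$. This gives
$$L=18,\qquad g\ge\frac{\Delta^{-6}}{10},\qquad\theta\ge\frac{\Delta^{-7}}{20}(108\Delta)^{-18}.\tag{12}$$

4.1. *Rapid mixing.* A graph may have long paths far from any fork. The next lemma shows that this does no harm, provided that deleting $S$ lowers the spectral radius.

LEMMA 10. *There is an absolute constant $C_1$ with the following property. Let $G$ have $n\ge4$ vertices and maximum degree at most $\Delta$, where $\Delta\ge3$. Suppose that $1/\Delta\le\rho\le\frac12$, $0<\kappa\le1$, $0\le\eta\le\kappa\Delta^{-C_1}$ and*
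$$\rho\lambda(G)\le1+\eta,\qquad\rho\lambda(G-S)\le1+\eta-\kappa.$$
*Then $\tau_{\rm r}(\varepsilon)\le\kappa^{-1}\Delta^{C_1}n\ln(n/\varepsilon)$.*

PROOF. The symmetric matrix $H=(1+\eta)I-R$ has its eigenvalues in $[0,4]$. An eigenvalue $h$ of $H$ corresponds to the eigenvalue $1+(\eta-h)/n\ge0$ of $R^\dagger$. Since $1/(6\Delta)\le m/n\le5$,
$$\Big(1+\frac{\eta-h}n\Big)^{2m}\le\exp\Big(10\eta-\frac h{3\Delta}\Big)\le\exp(10\eta)-\frac h{6\Delta}.$$

Let $x\ge0$ be a unit vector, and let $x_S$ agree with $x$ on $S$ and vanish elsewhere. The vectors $Mx$ and $Fx$ are nonnegative, and $\|Fx\|_2\ge\|x_S\|_2$. Hence
$$\|Mx\|_2^2+\theta^2\|x_S\|_2^2\le\|(R^\dagger)^mx\|_2^2\le\exp(10\eta)-\frac{x^{\rm T}Hx}{6\Delta}.\tag{13}$$
Put $x'=x-x_S$. The hypothesis on $G-S$ and the positive semidefiniteness of $H$ give
$$\kappa(1-\|x_S\|_2^2)\le x'^{\rm T}Hx'\le2x^{\rm T}Hx+8\|x_S\|_2^2.$$
So $x^{\rm T}Hx+\|x_S\|_2^2\ge\kappa/9$. Now $\theta^2\le1/(6\Delta)$, and the spectral norm of $M\ge0$ is attained at a nonnegative vector. Thus (13) implies
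$$\|M\|_2^2\le\exp(10\eta)-\theta^2\kappa/9.$$

By (12), we have $\eta\le\theta^2\kappa/400$ if $C_1$ is large enough, and then $\|M\|_2\le1-\theta^2\kappa/40$. Since $\mathbf 1^{\rm T}M^t\mathbf 1\le n\|M\|_2^t$, Lemmas 4 and 9 give
$$\tau_{\rm r}(\varepsilon)\le5n\lceil40\theta^{-2}\kappa^{-1}\ln(n/\varepsilon)\rceil.$$
Another use of (12) completes the proof. $\square$

PROOF OF THEOREM 1. As $\lambda(G)>2$, we have $\Delta\ge3$ and $n\ge4$. Take $\eta=\Delta^{-C}$ and $\rho=(1+\eta)/\lambda(G)\ge1/\Delta$. By Lemma 5(ii), $\rho\le\frac12$ for large $C$, and $\rho\lambda(G-S)\le1+\eta-c_0/\Delta$. Apply Lemma 10 with $\kappa=c_0/\Delta$. $\square$

PROOF OF THEOREM 3(i). Take $\eta=\Delta^{-C}$ and $\rho=(1+\eta)/\Delta$, with $C$ large. A site of degree $\Delta$ outside $S$ would lie in a $K_{\Delta+1}$. So $\lambda(G-S)\le\Delta-1$, and for $n\ge4$ Lemma 10 applies with $\kappa=1/\Delta$. If $n\le3$, then $\|R\|_1\le2\rho\le\frac34$, and Lemma 4 with $M=R^\dagger$ suffices. $\square$

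REMARK 2. There is a consequence for systematic scan. In each mixing theorem, let $Kn$ be the coefficient of $\ln(1/\varepsilon)$, taking $K\ge1$. Letting $\varepsilon\to0$ shows that $P^\dagger$ has spectral gap at least $1/(2Kn)$. Blanca and Rafid ([2], Theorem 1.2) prove that such a gap, on a graph of maximum degree $\Delta$, implies
$$\operatorname{Var}_\pi(P^{[1]}\cdots P^{[n]}f)\le\Big(1-\frac1{1+2K\Delta^2}\Big)\operatorname{Var}_\pi(f)$$
for all $f$ and every ordering of the sites. We do not obtain a uniform bound for systematic scan from a worst-case start.

4.2. *Uniqueness.* On an infinite graph of bounded degree, the control inequalities of Lemmas 4 and 8 hold unchanged for *local* functions, those depending on finitely many spins. Gibbs measures exist by compactness, and are invariant under every $P^{[j]}$. We follow Föllmer's form [12] of Dobrushin's argument, with words of forks in place of single updates.

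PROOF OF THEOREM 3(ii). Let $\mu=1+\Delta^{-C}$ and $\rho=\mu/\Delta$. For $i\in S$, let $\sigma_i$ be the word of its fork and $M_i$ the matrix of Lemma 8. A site $i\notin S$ has degree at most $\Delta-1$, and for it we let $\sigma_i=(i)$ and $M_i=R_i$. In both cases $M_i$ controls $P_{\sigma_i}$, its column sums are at most $\mu^{18}$, and its $i$th column sum is at most $\mu^{18}-g$.

Color the sites with $\Delta^4$ colors so that distinct sites of the same color are at distance at least 4. Let $f$ depend only on the spins in a finite set $U$. For a given color, form the product of the $P_{\sigma_i}$ over the sites $i\in U$ of that color. It is controlled by the product of the corresponding $M_i$.

Multiplying a row vector by $M_i$ alters only the coordinates occurring in $\sigma_i$, and uses only those coordinates and their neighbors. Different words in the product have no equal or adjacent letters. So the product has column sums at most $\mu^{18}$, and at most $\mu^{18}-g$ at the sites of $U$ with the given color. If $Q$ is the average over colors of these products of updates, then
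$$\sum_l\delta_l(Qf)\le(\mu^{18}-g\Delta^{-4})\sum_l\delta_l(f).$$
By (12), the factor on the right is less than 1 when $C$ is large.

Let $\nu,\nu'$ be Gibbs measures. Let $t\le1$ be the least constant such that $|\nu f-\nu'f|\le t\sum_l\delta_l(f)$ for all local $f$. Since $Qf$ is local and both measures are invariant under $Q$, we get $t\le(\mu^{18}-g\Delta^{-4})t$. Hence $t=0$. $\square$

4.3. *Two spins.* For two spins with pair interactions, a condition on the coupling strengths that is sharp for the Ising model is known [20]. A bound on the influences does not bound the couplings, since a strong field can mask a strong coupling. Nevertheless, the threshold for the influences can be found.

THEOREM 11. *Consider a two-spin system with positive weights on vertices and edges only, on a countable graph of maximum degree at most $\Delta$, where $\Delta\ge3$. If its influences are at most*
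$$\rho<\frac{\Delta-1}{(\Delta-1)^2+1},$$
*then the Gibbs measure is unique. For even $\Delta$, this constant is best possible.*

PROOF. Write $\rho=t/(1+t^2)$ with $0\le t<1/(\Delta-1)$. Following Weitz [19], we work in a finite region and allow a frozen site to present different spins to its different neighbors. This preserves the influence bounds. We claim that changing the spin presented to one unfrozen neighbor $i$ alters the marginal at $i$ by at most $t$.

Let $\Lambda(y)=1/(1+\exp(-y))$ and, for $s\ge0$, let $\Phi_s(y)=\Lambda(y+s)-\Lambda(y-s)$. This function is even and nonincreasing in $|y|$. Given the other unfrozen spins $z$, the log-odds at $i$ in the two systems are $y_z\pm s$, where $s$ does not depend on $z$. Thus $\Phi_s(y_z)\le\rho$. The marginal log-odds are $y\pm s$ for some $y$ between $\min y_z$ and $\max y_z$, and we must show $\Phi_s(y)\le t$. If the $y_z$ are all positive or all negative, then $\Phi_s(y)\le\rho\le t$.

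Otherwise there are $z,z'$, differing in at most one site, with $y_z=h-r\le0\le h+r=y_{z'}$. By symmetry we may assume $h\le0$. If $r\le s$, then $\Phi_s(s)\le\Phi_s(h+r)\le\rho$. If $r>s$, then
$$\Phi_s(s)\le\Phi_r(r)\le\Phi_r(h+s)\le\rho,$$
using $\Phi_s(s)=\frac12\tanh s$ and the influence bound for the site at which $z,z'$ differ. Since $\Phi_s(s)=\Phi_s(0)/(1+\Phi_s(0)^2)$, in both cases $\Phi_s(y)\le\Phi_s(0)\le t$. This proves the claim.

Now change a boundary spin $v$ one edge at a time. The change on the edge $vi$ does not affect conditional laws given the spin at $i$. So its effect on the law of a finite set $U$ is at most $t$ times the effect of changing a frozen spin at $i$. By induction on the number of unfrozen sites, the total effect of $v$ on $U$ is at most the sum of $t^{\text{length}}$ over self-avoiding paths from $v$ to $U$. Since $(\Delta-1)t<1$, the sum over all boundary sites tends to 0 as the boundary recedes. This proves uniqueness.

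For even $\Delta$, the zero-field Ising model with coupling $J$ on the $\Delta$-regular tree has influences $\frac12\tanh2J=t/(1+t^2)$, where $t=\tanh J$. It has more than one Gibbs measure when $(\Delta-1)t>1$ (see [16]). $\square$

REMARK 3. The constant in Theorem 11 is $(1+(1+o(1))/\Delta)/\Delta$. Whether a margin of order $1/\Delta$ is valid in Theorem 3, for all permissive systems, remains open.
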